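# Loss-Bounded Learnability Of Concave-Convex Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of zero-sum games is *BL-WoLF-learnable* if a player who knows only the family can keep its expected total loss below a constant, for any number of rounds, against a fully informed opponent. We determine when this is possible for games whose deterministic, Lipschitz payoffs are restricted only by convexity.

The family of *all* such games that are concave in a $d$-dimensional action of the learner is BL-WoLF-learnable with loss $O(d^5)$. The learner sees one payoff per round, and needs neither the value of the game nor the opponent's actions. The guarantee previously available for this family grows as $\sqrt N$ over $N$ rounds.

We then let the learner's action set consist of $m$ convex pieces, with payoffs convex in an $n$-dimensional action of the opponent. Optimal play now requires mixing. If the value is known, the loss is again bounded, by $O(m^2(d+n)^5)$. If it is unknown, bounded loss is impossible for $m\ge2$ and $n\ge4$. The optimal loss then lies between $(\log N)^{1-2/(n-1)-o(1)}$ and $O(\log N)$. All the upper bounds come from one lemma, which converts a single disappointing payoff, however small, into a proportional decrease of a bounded potential.

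## 1 Introduction

A player who does not know the payoffs of a game must pay to find them out. Against a knowledgeable opponent, it is unclear that the payments ever stop. The opponent can change its action every round, so that no two of the learner's experiments are comparable. It can also collect many small gains, each of which reveals very little.

Conitzer and Sandholm (2003) introduced the BL-WoLF framework (bounded loss, win or learn fast) to measure this cost. They proved bounded loss for several finite families of games, each with its own learning strategy, and asked for general characterizations of the families that are and are not learnable.

We answer this question for games with concave or convex payoffs, the classical setting of the minimax theorem (Bohnenblust, Karlin & Shapley, 1950). These games include resource allocation with diminishing returns, location games scored by distance, and all matrix games. They form infinite-dimensional families in which the learner may never identify a maximin strategy. A bound on the total loss must therefore sum infinitely many errors at ever finer scales.

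The table gives our bounds on the expected loss over $N$ rounds. The learner's action set has $m$ convex pieces of dimension $d$. For $m=1$ the opponent's action set is arbitrary. For $m\ge2$ it has dimension $n$, and the payoff is convex on it.

| | Value known | Value unknown |
|---|---|---|
| $m=1$ | $O(d^5)$ | $O(d^5)$ |
| $m\ge2$ | $O(m^2(d+n)^5)$ | $O(m^2(d+n)^5\log N)$, and unbounded in $N$ if $n\ge4$ |

Most earlier work on unknown zero-sum games gives losses that grow with $N$. For matrix games, no-regret learning (Auer et al., 2002) and optimism (O'Donoghue, Lattimore & Osband, 2021) give loss of order $\sqrt N$, up to logarithms. Maiti, Jamieson and Ratliff (2023), Ito et al. (2026) and Zhang (2026) obtain polylogarithmic bounds, with constants that depend on the particular finite game. Those papers allow noisy payoffs. We do not, since with noise even a two-armed bandit forces worst-case loss of order $\sqrt N$. For deterministic matrix games, optimism in the style of Brafman and Tennenholtz (2002) gives loss proportional to the number of entries, which says nothing about infinite games.

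For concave games, the strongest earlier guarantee we know of comes from adversarial bandit convex optimization (Flaxman, Kalai & McMahan, 2005; Bubeck, Eldan & Lee, 2017; Lattimore, 2020). It currently stands at $\tilde O(d^{3/2}\sqrt N)$ (Bakhtiari et al., 2026). That literature competes with the best action in hindsight, for which $\sqrt N$ is unavoidable. We show that the dependence on $N$ disappears when the benchmark is the value of the game.

Bounds independent of $N$ are known for contextual search and cutting-plane problems (Paes Leme & Schneider, 2018; Gollapudi et al., 2021; Sakaue, 2026), and for realizable online regression (Doron-Arad, Mehalel & Mossel, 2026). In those problems each round reveals a separating direction, a subgradient or the whole loss function. Our learner receives a single function value. Bubeck, Perchet and Rigollet (2013) showed that knowing the optimal value can make regret bounded in stochastic bandits, and the second row of the table is a counterpart of this phenomenon.

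Several of our tools have precedents. Entropy summed over scales comes from chaining (Gaillard & Gerchinovitz, 2015; Asadi & Abbe, 2020). Estimating derivatives from one function value by integration by parts is as in Flaxman et al. (2005). Testing a candidate optimum along the rays that leave it is the idea behind the kernels of Bubeck et al. (2017). Our normalization is a variant of that of Lewis (1978), and our search for the value backtracks in the spirit of Feige et al. (1994). The main new ingredient is Lemma 2. It gives a test that makes progress on *every* observation, however degenerate or heavy-tailed the learner's beliefs are. It does so while exploring around the exact mean of any substantial part of those beliefs.

Section 2 sets up the model. Section 3 shows that guaranteed learning is impossible. Section 4 contains the central lemmas, the two bounded-loss theorems and the lower bound. Section 5 gives the logarithmic bound.

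## 2 Basic definitions

Player 1 is the learner and player 2 is the opponent. The model and the three notions of learnability are those of Conitzer and Sandholm (2003). We write $|\cdot|$ for the Euclidean norm, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

### 2.1 The stage game

**Definition 1.** A *stage game* has action sets $A_1,A_2$ and a function $u:A_1\times A_2\to[-1,1]$, giving the amount that player 2 pays player 1. Its *value* is $V=\max_{\sigma}\inf_{y\in A_2}E_{x\sim\sigma}\,u(x,y)$, where $\sigma$ ranges over distributions on $A_1$. A maximizer is a *maximin strategy*.

The maximum is attained in all the games below.

### 2.2 What the players know

A *family* is a set of stage games with common action sets. Player 1 knows the family. The game is chosen adversarially from it, and player 2 knows both the game and player 1's learning strategy.

### 2.3 The repeated game

In round $t$, each player selects a distribution over actions on the basis of the history, and the two actions are drawn independently. Player 1 then sees the opponent's action $y_t$ and the payoff $u_t$. The opponent may see all the random numbers that player 1 drew in earlier rounds. The *loss over $N$ rounds* is $\sum_{t\le N}(V-u_t)$.

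Strategies are measurable. The objects we construct are unique optimizers, or selections from compact solution sets, and are taken to be measurable in the usual way. We place no limits on computation.

## 3 Guaranteed BL-WoLF-learnability

We begin with the strongest notion, which turns out to be too strong for our games.

**Definition 2.** A family is *guaranteed BL-WoLF-learnable* with loss $l$ if some learning strategy keeps the loss at most $l$ until player 1 can construct a maximin strategy. This must hold for every game, every opponent and every outcome of the random draws.

**Game family description 1.** Fix a nonempty compact convex subset $X$ of the unit ball of $\mathbb R^d$, with $d\ge1$, and any set $Y$. The family *concave-games* has $A_1=X$ and $A_2=Y$. It contains every $u$ such that $u(\cdot,y)$ is concave and 1-Lipschitz for each $y$.

*Hidden from player 1:* the function $u$, including its value.

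By Jensen's inequality, the mean of a maximin strategy is a pure maximin strategy. Hence $V=\max_x\inf_yu(x,y)$.

**Theorem 1.** *Let $X$ be the unit ball, $d\ge2$, and $Y=\{1,2,\dots\}$. For every $N$, every deterministic learning strategy can be made to lose $N^{1-1/d}/4$ over $N$ rounds in a concave game of value $0$. In particular, concave-games is not guaranteed BL-WoLF-learnable.*

**Proof:** Let $\gamma=N^{-1/d}/2$. Run the strategy while reporting opponent action $t$ and payoff $-\gamma/2$ in round $t$, and let $x_1,\dots,x_N$ be its actions. The balls of radius $\gamma$ around these points have too little volume to cover $X$, so some $x^*\in X$ lies outside all of them. Define
$$u(x,t)=-\frac{\gamma\,|x-x^*|}{2\,|x_t-x^*|}\quad(t\le N),\qquad u(x,t)=0\quad(t>N).$$
This is a concave game of value $0$ that produces the reported payoffs. The loss is $N\gamma/2$.

Now suppose that a strategy satisfies Definition 2. Fix its random draws, and switch to the mean of a maximin strategy once one can be constructed. The resulting deterministic strategy has bounded loss, a contradiction. ∎

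## 4 Nonguaranteed BL-WoLF-learnability

Randomization reduces this nearly linear loss to a constant in expectation. We first give the definition, then prove two lemmas that do not mention games, and then apply them.

### 4.1 Definition

**Definition 3.** A family is *BL-WoLF-learnable* with loss $l$ if a single learning strategy has expected loss at most $l$ over $N$ rounds, simultaneously for all $N$, all games in the family and all opponents.

### 4.2 Two central lemmas

The learner will keep scores for a set $\Theta$ of *hypotheses*. A hypothesis does not describe the whole game. It describes only a way of securing the value, and so it has finitely many coordinates.

Let $\Theta$ be a compact set of diameter at most $1$ in a $\nu$-dimensional space with norm $\|\cdot\|$. It need not be convex. For $j\ge1$, fix a $2^{-j-1}$-net $\mathcal N_j$ of $\Theta$. By the usual volume bound, we may take it to have at most $2^{(j+3)\nu}$ points. Let
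$$\Omega=\{(\theta,\omega_1,\omega_2,\dots):\ \theta\in\Theta,\ \omega_j\in\mathcal N_j,\ \|\theta-\omega_j\|\le2^{-j-1}\text{ for all }j\}.$$
This set is compact in the product topology, and every $\theta\in\Theta$ occurs in some point of it. We regard functions on $\Theta$ as functions on $\Omega$.

A *level-$j$ cell* is a nonempty subset of $\Omega$ obtained by fixing $\omega_1,\dots,\omega_j$. The only level-$0$ cell is $\Omega$. Cells are open and closed, and two hypotheses in the same level-$j$ cell are within distance $2^{-j}$.

For a distribution $P$ on $\Omega$, let $H_j(P)$ be the entropy, in nats, of its level-$j$ cell. A *score* is a continuous function $S:\Omega\to\mathbb R$. Its *potential* is
$$\Phi(S)=\max_P\Big(E_PS+\sum_{j\ge1}2^{-j}H_j(P)\Big).$$
The series converges uniformly, so the objective is weakly continuous. It is strictly concave, because the masses of the cells determine $P$. Hence there is a unique maximizer $P_S$, which we call the learner's *belief*.

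**Lemma 1.** *Let $S$ be a score and $P=P_S$. Every cell has positive probability under $P$, and the following hold.*

*(a) $\Phi(S)\ge\max S$, and $\Phi(0)\le7\nu$.*

*(b) $\Phi(S)\le\Phi(S-f)+E_Pf$ for every continuous $f$.*

*(c) Let $g=\sum_{j\ge0}g_j$, where $g_j$ is constant on level-$j$ cells. Suppose $|g_j|\le\eta2^{-j}$ for all $j\ge1$, with $\eta\le1$. Then*
$$\Phi(S-g)\le\Phi(S)-E_Pg+\eta\sum_{j\ge1}E_P|g_j|.$$

**Proof:** Point masses give the first part of (a). For the second,
$$\Phi(0)\le\sum_{j\ge1}2^{-j}\sum_{k=1}^j(k+3)\nu\ln2=10\nu\ln2\le7\nu.$$
For (b), use $P$ as a candidate in the definition of $\Phi(S-f)$.

For (c), let $J$ be the objective that defines $\Phi(S)$, and let $\mathrm{KL}_j$ denote relative entropy on level-$j$ cells. Given any $Q$, put $R=(1-t)P+tQ$ with $0<t<1$. Then
$$H_j(R)=(1-t)H_j(P)+tH_j(Q)+(1-t)\mathrm{KL}_j(P\|R)+t\,\mathrm{KL}_j(Q\|R).$$
Since $J(P)\ge J(R)$, we get $J(P)-J(Q)\ge\sum_j2^{-j}\mathrm{KL}_j(Q\|R)$. Letting $t\to0$ and using Fatou's lemma gives
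$$J(Q)\le\Phi(S)-\sum_{j\ge1}2^{-j}\mathrm{KL}_j(Q\|P).\tag{1}$$
In particular these divergences are finite for every $Q$, so $P$ charges every cell.

The variational formula for relative entropy, together with $e^s\le1+s+s^2$ for $|s|\le1$, gives for $j\ge1$
$$-E_Qg_j-2^{-j}\mathrm{KL}_j(Q\|P)\le2^{-j}\ln E_Pe^{-2^jg_j}\le-E_Pg_j+\eta E_P|g_j|.$$
The function $g_0$ is constant. Sum over $j$, combine with (1), and maximize $J(Q)-E_Qg$ over $Q$. ∎

The next lemma is our version of the win-or-learn-fast principle. The learner probes a random point $Z$ and observes a shortfall $\lambda$. It then subtracts a penalty from the scores. The potential falls in proportion to $\lambda$, while in expectation a correct hypothesis is not penalized.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $S$ be a score and let $Q$ be a distribution on $\Omega$ with $Q\le mP_S$. Let $K\subseteq\mathbb R^D$ be convex, with $D\ge1$, and let $\pi:\Theta\to K$ be continuous. From these data one can construct a random point $Z\in K$ with mean $E_Q\pi$, and continuous functions $g^{Z,\lambda}$ on $\Omega$ with $|g^{Z,\lambda}|\le1+\lambda$, such that:*

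*(i) For every outcome of $Z$ and every $\lambda\ge0$,*
$$\Phi(S-g^{Z,\lambda})\le\Phi(S)-\frac{\lambda}{CmD^4}.$$

*(ii) Let $\omega^*\in\Omega$ have hypothesis $\theta^*$. Let $\ell:K\to[0,\infty)$ be convex, with $\ell(\pi(\theta))\le\|\theta-\theta^*\|$ for all $\theta\in\Theta$. Then*
$$E_Z\,g^{Z,\ell(Z)}(\omega^*)\le0.$$

**Proof:** *Step 1: the probe.* Let $\mu=E_Q\pi$. Identify the span of $\{\pi(\omega)-\mu:\omega\in\operatorname{supp}Q\}$ with $\mathbb R^k$, where $k\le D$. (If $k=0$, all vectors, gradients and divergences below are zero, and the argument is unchanged.)

With $\varphi(s)=s-\ln(1+s)$, minimize
$$E_Q\,\varphi(|T(\pi-\mu)|)-4\ln\det T$$
over positive definite $k\times k$ matrices $T$. The objective is strictly convex. It tends to infinity at singular matrices. It also does so as $T$ becomes large, because $\varphi$ grows linearly and $E_Q|T(\pi-\mu)|$ is a norm in $T$. So there is a unique minimizer $T$. By polar decomposition, it is also a minimizer among all matrices of positive determinant.

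Put $\zeta=T(\pi-\mu)$ on $\operatorname{supp}Q$. Differentiating the objective along $(I+tB)T$, for an arbitrary matrix $B$, gives the second of the identities
$$E_Q\zeta=0,\qquad E_Q\frac{\zeta\zeta^{\top}}{1+|\zeta|}=4I.\tag{2}$$
Taking the trace shows that $E_Q|\zeta|\le4k+1$. Thus $W=D+|\zeta|$ satisfies
$$E_QW\le6D.\tag{3}$$

For a unit vector $e$, (2) gives $E_Q|e\cdot\zeta|\ge4$, and hence $E_Q(e\cdot\zeta)_+\ge2$. The convex hull of the values of $\zeta$ therefore contains the ball of radius $2$. It follows that $\mu+T^{-1}z\in K$ whenever $|z|\le2$. Let $z$ be uniform on the unit ball of $\mathbb R^k$, and set $Z=\mu+T^{-1}z$.

*Step 2: a vector field for each hypothesis.* Define
$$\delta=\frac1{2(k+2)},\qquad\chi=\frac{\zeta}{1+|\zeta|},\qquad a=\frac{1+\delta}4(\chi-E_Q\chi).$$
Then $|a|\le1$ and $E_Qa=0$. By (2), $E_Q[\zeta a^\top]=(1+\delta)I$. On the unit ball, let
$$\kappa(z)=1-|z|^2,\qquad\beta(z)=\kappa(z)(1+a\cdot z),\qquad\xi(z)=\beta(z)(z-\zeta).$$
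We have $0\le\beta\le2\kappa$ and $E_Q\beta=\kappa$. The field $\xi$ points away from $\zeta$ and vanishes on the unit sphere.

The average of these fields points inward:
$$E_Q\xi(z)=\kappa(z)\big(z-(1+\delta)z\big)=-\delta\kappa(z)z.$$
Taking the divergence in $z$, we find that for every $z$,
$$E_Q\operatorname{div}\xi=\delta\big(2-(k+2)\kappa\big)=\frac1{k+2}-\frac\kappa2.\tag{4}$$
Also,
$$\operatorname{div}\xi=-2(1+a\cdot z)\,z\cdot(z-\zeta)+\kappa\,a\cdot(z-\zeta)+k\beta,$$
so that
$$|\operatorname{div}\xi|\le5(1+|\zeta|)+2k\le7W.\tag{5}$$

*Step 3: dividing the penalty among the levels.* For a point of $\operatorname{supp}Q$, let $t_0=\infty$, and let $t_j=48D\,2^{-j}/W$ for $j\ge1$. Put $I_j=(t_{j+1},t_j]$, and let $\psi_j(\lambda)$ be the length of $I_j\cap(0,\lambda]$. Then $\sum_j\psi_j(\lambda)=\lambda$. For $j\ge0$ define
$$G_j=\psi_j(\lambda)\operatorname{div}\xi(z)+\mathbf 1\{\lambda\in I_j\}\,\beta(z)\,(\lambda-2^{-j}).$$
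Set $G_j=0$ outside $\operatorname{supp}Q$.

If $\lambda\in I_j$, then $2^{-j}\le\lambda W/(24D)$. Combining this with (3) and (4), we get
$$\sum_jE_QG_j\ge\lambda\Big(\frac1{k+2}-\frac\kappa2+\kappa-\frac{2\kappa\,E_QW}{24D}\Big)\ge\frac{\lambda}{k+2}\ge\frac\lambda{3D}.\tag{6}$$
Combining it with (5), we get $\sum_j|G_j|\le10W\lambda$, and also $|G_j|\le10Wt_j$ for $j\ge1$. Hence
$$\sum_jE_Q|G_j|\le60D\lambda,\qquad|G_j|\le480D\,2^{-j}\quad(j\ge1).\tag{7}$$

Write $P=P_S$ and $\rho=\frac1m\frac{dQ}{dP}\in[0,1]$, and let $c=1/(200000D^3)$. Define
$$g_j(\omega)=c\,E_P\big[\rho\,G_j\ \big|\ \text{the level-}j\text{ cell of }\omega\big],\qquad g^{Z,\lambda}=\sum_{j\ge0}g_j.$$
Thus the large penalties of outlying hypotheses are spread over large cells. By (7), the series converges uniformly and $|g^{Z,\lambda}|\le1+\lambda$.

Lemma 1(c) applies with $\eta=480Dc$. By (6) and (7), the potential falls by at least
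$$\frac{c\lambda}m\Big(\frac1{3D}-60D\eta\Big)\ge\frac{c\lambda}{6mD}.$$
This proves (i), with $C=1200000$.

*Step 4: a correct hypothesis is not penalized.* Let $\lambda(z)=\ell(\mu+T^{-1}z)$. This function is convex on a convex set that contains the ball of radius $2$ and all values of $\zeta$. In particular it is Lipschitz on the unit ball.

Fix $j$, and fix a point of $\operatorname{supp}Q$ in the level-$j$ cell of $\omega^*$. Its hypothesis is within $2^{-j}$ of $\theta^*$, so its vector $\zeta$ satisfies $\lambda(\zeta)\le2^{-j}$. By convexity, for almost every $z$,
$$\nabla\lambda(z)\cdot(z-\zeta)\ge\lambda(z)-2^{-j}.$$
The Lipschitz function $\psi_j(\lambda(z))$ has gradient $\mathbf 1\{\lambda(z)\in I_j\}\nabla\lambda(z)$ almost everywhere. Since $\xi$ vanishes on the sphere, integration by parts gives
$$E_z[\psi_j(\lambda)\operatorname{div}\xi]=-E_z[\mathbf 1\{\lambda\in I_j\}\,\beta\,\nabla\lambda\cdot(z-\zeta)]\le-E_z[\mathbf 1\{\lambda\in I_j\}\,\beta\,(\lambda-2^{-j})].$$
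That is, $E_zG_j\le0$ throughout the cell. The weight $\rho$ is nonnegative and does not depend on $z$, so $E_zg_j(\omega^*)\le0$. Summing over $j$ proves (ii). ∎

### 4.3 Specific game families

Our first application uses the fact that the probe has exactly the mean of the belief. This lets the learner treat the unknown value as one more coordinate of the hypothesis.

**Theorem 2.** *The family concave-games is BL-WoLF-learnable with loss $O(d^5)$. The learning strategy does not use the opponent's actions.*

**Proof:** Let $\Theta=K=X\times[-1,1]$, with $\|(x,v)\|=(|x|+|v|)/4$. The hypothesis $(x,v)$ asserts that $x$ secures $v$. Let $\pi$ be the identity, let $\nu=D=d+1$, and put $b=4CD^4$.

Player 1 starts with $S_0=0$ and does the following in round $t$.

- Reward ambitious hypotheses by setting $S_t'=S_{t-1}+v/b$. Let $P_t=P_{S'_t}$.
- Draw $Z_t=(x_t,v_t)$ from Lemma 2, with score $S'_t$, $Q=P_t$ and $m=1$. Play $x_t$.
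- Let $\lambda_t=(v_t-u_t)_+/4$, and set $S_t=S_t'-g^{Z_t,\lambda_t}$.

By Lemma 1(b) and Lemma 2(i),
$$\Phi(S_t)-\Phi(S_{t-1})\le\frac{E_{P_t}v-(v_t-u_t)_+}b\le\frac{E_{P_t}v-v_t+u_t}b.$$
Given the past, $v_t$ has mean $E_{P_t}v$. Summing and using Lemma 1(a), we get
$$E\,\Phi(S_N)\le7D+\frac1b\,E\sum_{t\le N}u_t.\tag{8}$$

Let $x^*$ be a pure maximin strategy, and let $\omega^*$ have hypothesis $\theta^*=(x^*,V)$. The function
$$\ell_t(x,v)=\tfrac14\big(v-u(x,y_t)\big)_+$$
is convex, is 1-Lipschitz for $\|\cdot\|$, and vanishes at $\theta^*$. Also $\lambda_t=\ell_t(Z_t)$, and $Z_t$ is independent of $y_t$ given the past. So Lemma 2(ii) applies in every round, conditionally on the past and on $y_t$. Therefore
$$E\,\Phi(S_N)\ge E\,S_N(\omega^*)\ge NV/b.$$
Comparing with (8), the expected loss is at most $7Db=28CD^5$. ∎

Some polynomial dependence on $d$ is necessary. Let $X$ be the unit ball and let $u(x,y)=e\cdot x$ for a uniformly random unit vector $e$, so that $V=1$. After $t$ rounds, the conditional mean of $e$ is its projection on the span of the actions played. By rotational symmetry this projection has expected squared length at most $t/d$. So the expected payoff is at most $1/2$ while $t\le d/4$, and the loss reaches $d/8$.

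We next turn to games in which the learner must mix even when it knows the payoffs.

**Game family description 2.** Fix nonempty compact convex subsets $X_1,\dots,X_m$ of the unit ball of $\mathbb R^d$, and $Y$ of the unit ball of $\mathbb R^n$, where $d\ge0$ and $n\ge1$. In the family *piecewise-concave-convex-games*, player 1 chooses a piece $i$ and a point $x\in X_i$, and player 2 chooses $y\in Y$. The payoffs $u_i(x,y)\in[-1,1]$ are subject to two conditions:

- each $u_i$ is concave and 1-Lipschitz in $x$;
- each $u_i$ is convex and 1-Lipschitz in $y$.

*Hidden from player 1:* the functions $u_1,\dots,u_m$.

By Jensen's inequality, a maximin strategy needs only one point from each piece. Thus
$$V=\max_{p,\,x_1,\dots,x_m}\ \min_{y}\ \sum_ip_iu_i(x_i,y),$$
where $p$ ranges over probability vectors.

When $d=0$, the learner has $m$ actions whose payoffs are arbitrary convex Lipschitz functions of $y$. A new difficulty is already present in this case. Even a maximin strategy may often receive less than $V$, so a low payoff does not show that anything is wrong. We use convexity in $y$ to supply an affine baseline with which each payoff can be compared.

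**Theorem 3.** *For each $V$, the games of value $V$ in piecewise-concave-convex-games form a family that is BL-WoLF-learnable with loss $O(m^2(d+n)^5)$.*

**Proof:** We describe a strategy for an arbitrary real *target* $\tau$, and analyze it whenever $\tau\le V$. Write $\hat y=(1,y)$ and $D=d+n+1$.

*Hypotheses.* Let $\Theta$ consist of the tuples $\theta=((x_i,w_i))_{i\le m}$ such that $x_i\in X_i$, $w_i\in\mathbb R^{n+1}$, $|w_i|\le5$, and
$$0\in\operatorname{conv}\{w_1,\dots,w_m\}.$$
Use the norm $\|\theta\|=\max_i(|x_i|+2|w_i|)/22$. Then $\Theta$ is compact, its diameter is at most $1$, and $\nu=mD$.

We claim that some $\theta^*\in\Theta$ satisfies
$$u_i(x_i^*,y)\ge V+w_i^*\cdot\hat y\qquad\text{for all }i\text{ and all }y\in Y.\tag{9}$$
Take a maximin strategy $(p^*,x_1^*,\dots,x_m^*)$. Extend each $f_i=u_i(x_i^*,\cdot)$ to a convex 1-Lipschitz function on $\mathbb R^n$. Let $y^*$ minimize $\sum_ip_i^*f_i$ over $Y$; the minimum is $V$. By first-order optimality, there are subgradients $s_i\in\partial f_i(y^*)$ such that $\bar s=\sum_ip_i^*s_i$ satisfies $\bar s\cdot(y-y^*)\ge0$ on $Y$. Define $w_i^*$ by
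$$w_i^*\cdot\hat y=f_i(y^*)-V+(s_i-\bar s)\cdot(y-y^*)\qquad(y\in\mathbb R^n).$$
Then (9) holds, and $\sum_ip_i^*w_i^*=0$. The constant coefficient is at most $4$ in absolute value and the slope has norm at most $2$, so $|w_i^*|\le5$. This proves the claim.

*Balancing the baselines.* We claim that for every distribution $P$ on $\Omega$ there are a probability vector $p$ and distributions $Q_1,\dots,Q_m\le mP$ such that
$$\sum_ip_i\,E_{Q_i}w_i=0.\tag{10}$$
Let $U_i$ be the set of vectors $E_Qw_i$, as $Q$ ranges over the distributions with $Q\le mP$. Each $U_i$ is nonempty, convex and compact. It suffices to show that $0$ lies in the convex hull of their union.

If it does not, some vector $e$ has $e\cdot w<0$ for all $w\in\bigcup_iU_i$. But every hypothesis has an index $i$ with $e\cdot w_i\ge0$. So for some $i$, the event $\{e\cdot w_i\ge0\}$ has probability at least $1/m$. Conditioning $P$ on this event gives a point $w\in U_i$ with $e\cdot w\ge0$, a contradiction.

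*The strategy.* Player 1 starts with $S_0=0$ and does the following in round $t$.

- Find $p$ and $Q_1,\dots,Q_m$ satisfying (10) for $P=P_{S_{t-1}}$. Draw $i$ from $p$.
- Draw $Z_t=(x^t,w^t)$ from Lemma 2, with score $S_{t-1}$, $Q=Q_i$, $\pi(\theta)=(x_i,w_i)$ and $K=X_i\times\{|w|\le5\}$. Play $(i,x^t)$.
- From the payoff $u_t$, compute the *shortfall* $\sigma_t=(\tau+w^t\cdot\hat y_t-u_t)_+$. Set $S_t=S_{t-1}-g^{Z_t,\sigma_t/22}$.

Given the past, $w^t$ is independent of $y_t$ and has mean zero by (10). So for every target,
$$E[w^t\cdot\hat y_t\mid\text{past}]=0.\tag{11}$$

Suppose that $\tau\le V$, and let $\omega^*$ have hypothesis $\theta^*$. The function
$$\ell(x,w)=\tfrac1{22}\big(\tau+w\cdot\hat y_t-u_i(x,y_t)\big)_+$$
is convex, and by (9) it vanishes at $\pi(\theta^*)$. Since $|\hat y_t|\le2$, it satisfies $\ell(\pi(\theta))\le\|\theta-\theta^*\|$. Apply Lemma 2(ii) conditionally on the past, $i$ and $y_t$. This gives $E\,\Phi(S_N)\ge E\,S_N(\omega^*)\ge0$.

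On the other hand, Lemma 2(i) gives $\Phi(S_N)\le7mD-\sum_t\sigma_t/(22CmD^4)$. Hence
$$E\sum_{t\le N}\sigma_t\le B:=154\,Cm^2D^5\qquad\text{whenever }\tau\le V.\tag{12}$$
Finally, take $\tau=V$. Then $V-u_t\le\sigma_t-w^t\cdot\hat y_t$, so (11) and (12) bound the expected loss by $B$. ∎

Theorem 2 dispenses with knowledge of the value, and Theorem 3 allows several pieces. The next theorem shows that no strategy can do both.

**Theorem 4.** *Let $m\ge2$, let $n\ge4$, and let $Y$ be the unit ball. For $N\ge16$, every learning strategy for piecewise-concave-convex-games has worst-case expected loss over $N$ rounds at least*
$$c_n\Big(\frac{\ln N}{\ln\ln N}\Big)^{1-2/(n-1)},$$
*where $c_n>0$ depends only on $n$. In particular, the family is not BL-WoLF-learnable.*

**Proof:** Suppose that a strategy has expected loss at most $L$ over $N$ rounds, in every game and against every opponent. Already the first round costs at least $1$ in the worst case: let one of the first two pieces always pay $1$ and all other pieces always pay $-1$. So $L\ge1$.

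For every $k_0\ge2$, the unit sphere contains points $y_1,\dots,y_{k_0}$ with $y_j\cdot y_k\le1-2\gamma$ for $j\ne k$, where $\gamma=c'_nk_0^{-2/(n-1)}\le1/4$. This is the standard packing bound. Since $n\ge4$, we can choose
$$k_0=O_n\big(L^{(n-1)/(n-3)}\big)\quad\text{with}\quad k_0\gamma>5L.$$
Let $r=\gamma/(24Lk_0)$ and $\delta_k=\gamma r^k$ for $k\ge0$. Define
$$b_j(y)=\frac{(y\cdot y_j-1+2\gamma)_+}{2\gamma}.$$
This function is $1$ at $y_j$ and $0$ at the other chosen points.

We define games $k=1,\dots,k_0$, with payoffs that do not depend on $x$. Call piece 1 *safe* and the other pieces *risky*. In game $k$ their payoffs are
$$\mathrm{safe}_k(y)=\max\Big\{\delta_k,\ \ \delta_{k-1}\frac{1-y\cdot y_k}2,\ \ \max_{1\le j<k}\delta_jb_j(y)\Big\},\qquad\mathrm{risky}_k(y)=\gamma\big(2b_k(y)-1\big).$$
Both are convex and 1-Lipschitz. For $j\le k$, the safe payoff at $y_j$ is $\delta_j$. The risky payoff is $-\gamma$ at $y_j$ for $j<k$, and $\gamma$ at $y_k$.

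By the minimax theorem, the value of game $k$ is $V_k=\min_y\max\{\mathrm{safe}_k(y),\mathrm{risky}_k(y)\}$. If $1-y\cdot y_k\le\gamma/2$, the risky payoff is at least $\gamma/2$. Otherwise the safe payoff is at least $\gamma\delta_{k-1}/4$. Therefore $V_k\ge\gamma\delta_{k-1}/4$, and $V_k-\delta_k\ge\gamma\delta_{k-1}/8$.

In game $k$, the opponent starts with $y_1$ and moves to the next point after each risky action. After the $k$th risky action, it plays a minimizer in the formula for $V_k$ forever, so all later stage losses are nonnegative.

Within the first $N$ rounds, let $T_j$ be the expected number of safe actions taken when exactly $j-1$ risky actions have occurred. Let $q_j$ be the probability of at least $j$ risky actions. Both numbers are the same in all games $k\ge j$, because these games give identical observations before the $j$th risky action. Adding up the losses in game $k$ gives
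$$L\ge\sum_{j<k}(\gamma q_j-\delta_jT_j)+\frac{\gamma\delta_{k-1}}8T_k-\gamma.\tag{13}$$

We show by induction that $\delta_kT_k\le1/k_0$. If this holds for all $j<k$, then (13) gives $\gamma\delta_{k-1}T_k/8\le L+1+\gamma\le3L$. Hence $\delta_kT_k\le24Lr/\gamma=1/k_0$.

It follows that $\sum_kT_k\le1/\delta_{k_0}$. Suppose that $N\ge k_0+2/\delta_{k_0}$. Then Markov's inequality in game $k_0$ gives $q_j\ge q_{k_0}\ge1/2$ for all $j$. Now (13) gives $L\ge(k_0-1)\gamma/2-1-\gamma$, so $k_0\gamma\le5L$. This contradicts the choice of $k_0$.

Therefore $N<k_0+2/\delta_{k_0}$, which implies
$$\ln N=O_n\big(L^{(n-1)/(n-3)}\ln(2L)\big).$$
Solving for $L$ proves the theorem. ∎

Theorems 2, 3 and 4 give the promised characterization. When $Y$ is a unit ball of dimension at least four, *piecewise-concave-convex-games* is BL-WoLF-learnable if and only if $m=1$. Revealing the value makes it learnable for every $m$.

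## 5 Nonguaranteed approximate BL-WoLF-learnability

**Definition 4.** A family is *approximately BL-WoLF-learnable* with loss $l$ and precision $\epsilon$ if a single learning strategy has expected loss at most $l+N\epsilon$ over $N$ rounds, for all $N$, all games in the family and all opponents.

We now show that an unknown value costs at most one logarithmic factor. The learner searches for $V$ by trying different targets. The opponent can make an excessive target look attainable, but only by giving the learner more than the value. That surplus pays for the detour.

**Theorem 5.** *One learning strategy for piecewise-concave-convex-games has expected loss $O(m^2(d+n)^5\log(2N))$ over $N$ rounds, for all $N$. For every $\epsilon\in(0,1]$, the family is approximately BL-WoLF-learnable with precision $\epsilon$ and loss $O(m^2(d+n)^5\log(2/\epsilon))$.*

**Proof:** Let $B$ be as in (12), and put $M=\lceil32(40B+10)\rceil$. A *trial* at target $\tau$ is a fresh run of the strategy from the proof of Theorem 3. It *fails*, and is stopped, when its total shortfall exceeds $40B$. By (12) and Markov's inequality, a trial with $\tau\le V$ fails with probability at most $1/40$, whatever happened before it.

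*The strategy.* Player 1 keeps a state $(r,s)$, initially $(0,1)$. In an *epoch*, it runs trials at the descending targets
$$r+32s,\quad r+31s,\quad r+30s,\quad\dots$$
until one of them lasts $M/s$ rounds without failing. Let $r'$ be that trial's target. The next state is $(r',2s)$ if this was the first trial of the epoch, and $(r',s/2)$ otherwise. If the step would become $2$, the state is reset to $(0,1)$ instead. Thus $M/s$ is always an integer.

*Accounting.* By (11), we may replace each stage loss by $V-u_t+w^t\cdot\hat y_t$ without changing its expectation. This quantity is at most $V-\tau+\sigma_t$. It is also at most $10$, which is the bound we use for a round in which a trial fails. So it suffices to charge $M/32$ for each trial, plus $V-\tau$ for each round that does not end in failure.

Fix $N$, and consider an epoch that starts in state $(r,s)$. Define
$$\Delta=\frac{V-r}s,\qquad e=(\Delta-16)_+,\qquad\Psi=5\log_2s+7e+\frac{\Delta_-}{32}.$$
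Primes denote the same quantities at the next state. We may ignore a reset, since it only lowers $\Psi'$. If the epoch is cut off at round $N$, let $r'$ be the last target tried, and define $e'=0$ and $\Psi'=5\log_2(s/2)$.

Let $h=(V-r')/s$. Let $f$ be the number of trials in the epoch that fail at targets at most $V$. Since the targets descend in steps of $s$,
$$h\le\max(\Delta-32,1)+f\le1+e+f.$$
Given the history before the epoch, $\Pr(f\ge k)\le40^{-k}$. Hence
$$Ef^2\le\sum_{k\ge1}(2k-1)40^{-k}<\frac1{35}.$$

The epoch has $h-\Delta+33$ trials. In units of $M$, their fixed charges total at most $h_++\Delta_-/32+2$. At most $f+1$ trials have targets at most $V$, and their rounds contribute at most $(f+1)h_+$. Trials with higher targets contribute nonpositive amounts. If the epoch is completed with $h<0$, its last trial contributes exactly $-h_-$.

Let $R$ be the epoch's total charge in units of $M$, plus $\Psi'-\Psi$. In a completed epoch $\Delta'$ is $2h$ or $h/2$, so $\Delta'_-/32\le h_-/2$. Therefore
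$$R\le(f+2)h_++2-\frac{h_-}2+5\log_2\frac{s'}s+7(e'-e).\tag{14}$$
For an epoch that is cut off, (14) holds with $s'=s/2$ and without the term $-h_-/2$.

There are three cases.

- *The step doubles.* Then $f=0$ and $h=\Delta-32$. So $h_+\le e$, $h_-\ge16-e$ and $e'\le e/2$. By (14), $R\le-(1+e)$.
- *The step halves or the epoch is cut off, and $f=0$.* If the step halves, the next-to-last target exceeded $V$, so $h<1$. Either way $e'=0$. Thus $R\le2(1+e)-3-7e\le-(1+e)$.
- *$f\ge1$.* The step does not double, and $e'\le2h_+$. Thus $R\le(f+16)(1+e+f)\le34f^2(1+e)$.

In every case $R\le(1+e)(35f^2-1)$, which has negative conditional expectation.

*Summing over epochs.* There are at most $N$ epochs, and for fixed $N$ all these variables are bounded. So the expected total charge is at most $M$ times the expected decrease of $\Psi$.

Initially $\Psi\le1$. The step is halved only after a trial of $M/s\le N$ rounds, so every state has $s\ge\min(1,M/(2N))$. The final value of $\Psi$ is thus at least $-5\log_2(2+4N/M)$. The expected loss is therefore at most
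$$M\big(1+5\log_2(2+4N/M)\big),$$
which proves the first statement.

For the second, use $2+4N/M\le(32/\epsilon)\big(1+\epsilon N/(8M)\big)$ and $\log_2(1+t)\le1.5t$. The bound becomes at most $M\big(1+5\log_2(32/\epsilon)\big)+N\epsilon$. ∎

Taking $N=\lfloor1/\epsilon\rfloor$ in Theorem 4 shows that precision $\epsilon$ requires loss $(\log(1/\epsilon))^{1-2/(n-1)-o(1)}$. So no smaller power of the logarithm works in all dimensions.

## 6 Conclusions and future research

We showed that concavity in the learner's action makes a deterministic Lipschitz zero-sum game learnable with bounded loss. The bound is polynomial in the dimension and does not depend on the length of play or on the opponent's action set. Randomization is essential: deterministic learners can be made to lose almost linearly.

We also treated action sets with several convex pieces, with payoffs convex in the opponent's action. There, a known value gives bounded loss, while an unknown value can force a nearly logarithmic loss and never forces more than a logarithmic one.

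Several questions remain. Our strategies solve an infinite-dimensional concave program in each round, and we do not know whether bounded loss can be achieved in polynomial time. The optimal loss for concave games lies between orders $d$ and $d^5$. Theorem 4 leaves open the case $n\le3$. Finally, Lemma 1 uses only covering numbers, so it may help to characterize learnable families that have no convex structure.
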